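# THE PRICE OF ADAPTIVITY: WORST-CASE TEST ERROR AND THE OPTIMAL ADJUSTMENT FUNCTION IN THE ADA+ FRAMEWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive methods often train faster than SGD with momentum (SGDM) but generalize worse. The ADA+ framework describes both families by one adjustment function $\Phi(\cdot)$ and leaves its choice open. We solve this problem for large-margin linear classification with the exponential loss and small learning rates. For every concave $\Phi$, a scalar equation determines the worst-case test error at a finite training time, up to logarithmic factors. In dimension $d$, full-batch training with $\Phi(x)=x^a$ needs about $d^{a/(2-a)}$ examples. Every concave $\Phi$ either converges to the solution of gradient descent, with no polynomial asymptotic speed-up, or pays a power of $d$ in sample size. For a given target loss, we construct the fastest $\Phi$ at each sample complexity. In particular, a rescaled $\tanh$ keeps the test error of SGDM and gains a factor of about $\sqrt d$ in worst-case training time on problems with $\ell_\infty$ geometry. We also determine the effects of the $L^p$ norm and, for ADAPLUS, of the AMSGRAD maximum.

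## 1 INTRODUCTION

ADAM (Kingma & Ba, 2015) and AMSGRAD (Reddi et al., 2018) divide each coordinate of the momentum by an estimate of its gradient scale. Wilson et al. (2017) and Zou et al. (2023) gave problems on which such scaling harms generalization. Proposed remedies include the fractional power in PADAM (Chen & Gu, 2018) and a large stability constant (Savarese et al., 2021). The ADA+ paper (Anonymous) unifies these designs through a function $\Phi$ of an $L^p$ moving average. Its method ADAPLUS takes $p=1$ and $\Phi(x)=\sqrt{x+\Delta}$. That paper proves a regret bound, supports its generalization claim by experiments, and asks how $\Phi$ and $p$ should be chosen.

The closest theory concerns margins on separable data. Gradient descent maximizes the $\ell_2$ margin (Soudry et al., 2018), and steepest descent maximizes the margin of its own norm (Gunasekar et al., 2018). Full-batch ADAM maximizes the $\ell_\infty$ margin without an offset (Zhang et al., 2024) and the $\ell_2$ margin with one (Wang et al., 2022). Fan & Szepesvári (2026) quantify the transition between the two. The limit also depends on the schedule (Gronich & Vardi, 2026) and on batching (Baek et al., 2026). These results treat particular functions. We know of no earlier matching bounds on test error for general $\Phi$, or of a result that identifies an optimal $\Phi$.

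This work provides both. We analyze the discrete algorithm with both moving averages, and we do not assume that its direction converges.

## 2 PRELIMINARIES AND MOTIVATIONS

### 2.1 NOTATIONS

Vector operations are element-wise, and $\|\cdot\|$ is the Euclidean norm. An example $z\in\mathbb R^d$ is a feature vector multiplied by its label. Fix $\gamma\in(0,1/3]$. Let $\mathcal M$ be the set of distributions for which some unit vector $w$ satisfies $\|z\|\le1$ and $\langle w,z\rangle\ge\gamma$ almost surely. Given $n$ independent examples, put

$$\ell_i(\theta)=e^{-\langle\theta,z_i\rangle},\qquad L(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta).$$

The test error of $\theta$ is $\Pr(\langle\theta,z\rangle\le0)$.

We call $\Phi:[0,\infty)\to[0,\infty)$ **admissible** if $\Phi(1)=1$, $\Phi$ is non-decreasing, and $\psi(x)=x/\Phi(x)$ is finite and non-decreasing for $x>0$. Up to scaling, this includes every nonzero, nonnegative, non-decreasing concave function, and also $\sqrt{x^2+\Delta}$. We repeatedly use

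$$\Phi(x)\le\Phi(\lambda x)\le\lambda\Phi(x),\qquad \psi(x)\le\psi(\lambda x)\le\lambda\psi(x)\qquad(\lambda\ge1).\tag{2.1}$$

### 2.2 MOTIVATIONS

Suppose that at loss $s$ one informative coordinate has gradient $s$, and $d$ weak coordinates each have gradient $s/(k\sqrt d)$. If

$$k^2\,\Phi\big(s/(k\sqrt d)\big)=\Phi(s),\tag{2.2}$$

then the weak coordinates reduce the loss as fast as the informative one, but together they move $k$ times farther. This suggests a cost of $k^2$ in sample size. Solving (2.2) for the four types of function in the ADA+ paper gives:

- Type I, **constant** (SGDM): $k^2=1$.
- Type II, **linear** (ADAM): $k^2=d$.
- Type III, **concave power** $x^a$: $k^2=d^{a/(2-a)}$.
- Type IV, **concave with offset**, $\sqrt{x+\Delta}$: $k^2\asymp\min\{d^{1/3},\sqrt{1+s/\Delta}\}$.

Without moving averages, Type III follows the $\ell_q$ steepest descent direction with $q=(2-a)/(1-a)$. In that case the theory of Gunasekar et al. (2018) already suggests the upper bound $d^{1-2/q}=d^{a/(2-a)}$. A general $\Phi$ has no associated norm. We will show that (2.2) still gives the correct answer.

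## 3 THE FRAMEWORK AND THE OPTIMAL FUNCTION

### 3.1 GENERIC FRAMEWORK

Each epoch splits the sample into $B$ batches of equal size. The partition and its order are arbitrary and may change between epochs. Write $I_t$ for the batch at step $t$. The target loss is $\varepsilon=e^{-U}$.

---

**Algorithm 1** THE ADA+ FRAMEWORK (no projection or bias correction)

Set $\theta_1=m_0=v_0=0$. For $t=1,2,\dots$:

1. If $L(\theta_t)\le\varepsilon$, set $T=t$ and return $\theta_T$.
2. $g_t=\frac Bn\sum_{i\in I_t}\ell_i(\theta_t)z_i$ (the negative batch gradient).
3. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$.
4. $v_t=\beta_2v_{t-1}+(1-\beta_2)|g_t|^p$ and $r_t=v_t^{1/p}$.
5. $\theta_{t+1}=\theta_t+\alpha_th_t$, where $h_t=m_t/\Phi(r_t)$ and $0/0=0$.

---

The AMSGRAD option replaces $r_t$ in line 5 by $\hat r_t=\max_{s\le t}r_s$. It is switched off except in Theorem 4.

We take $1\le p<\infty$, $0\le\beta_1\le\beta_2<1$, and $1-\beta_1\le\kappa(1-\beta_2)$ for a fixed $\kappa\ge1$. Positive constants $c,C,c_i,C_i$ depend only on $(\gamma,p,\kappa)$, and never on $\Phi$.

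Let $\Gamma=B^{1-1/p}$. Thus $\Gamma=1$ for full batches, and also for every batch size when $p=1$. Define $k(u)$ as the unique positive solution of

$$k^2\,\Phi\Big(\frac{e^{-u}}{k\sqrt d}\Big)=\Phi(\Gamma e^{-u}),\tag{3.1}$$

and put

$$K=\frac1U\int_0^Uk(u)\,du,\qquad\bar k=\max_{0\le u\le U}k(u).$$

Lemma 1 shows that $1\le k(u)\le\Gamma\sqrt d$.

**Standing conditions.** We assume $d\ge4$, $n\ge C$ and $U\ge C\log n$ for a sufficiently large $C$. For a sufficiently small $c_0$, we also assume

$$0<\alpha_t\le\frac{c_0^2(1-\beta_2)}{\bar k^4},\qquad\sum_t\alpha_t=\infty,\qquad(B-1)(1-\beta_1)\le\frac{c_0^2}{\bar k^2}.\tag{3.2}$$

The last condition is vacuous for full batches. For mini-batches it requires the momentum to average over many epochs. Condition (3.2) is dimension-free whenever $\bar k$ is bounded.

### 3.2 SPECIFIC FORM OF THE OPTIMAL FUNCTION

For $1\le N\le d$, put $\rho=(Nd)^{-1/2}$ and define recursively

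$$\Phi_N^*(x)=\begin{cases}1,&x>1,\\ \max\{x,1/N\},&\rho\le x\le1,\\ \Phi_N^*(x/\rho)/N,&\rho\varepsilon\le x<\rho,\\ x\,\Phi_N^*(\rho\varepsilon)/(\rho\varepsilon),&0\le x<\rho\varepsilon.\end{cases}\tag{3.3}$$

On $[\rho,1]$ this is ADAM with a floor of $1/N$. Below $\rho$ the same shape repeats with successively lower floors, until the function becomes linear.

## 4 GENERALIZATION ANALYSIS

Let $\mathrm{Err}(\Phi)$ be the supremum over $\mathcal M$ of the expected test error of $\theta_T$. The bounds hold for every batching rule and every schedule satisfying (3.2). Proofs are in Appendix A.

**Theorem 1.** *For every admissible $\Phi$,*

$$\mathrm{Err}(\Phi)\le\frac{C\log n}{n}\min\{K^2,d,n\}.\tag{4.1}$$

*If $\Gamma=1$, or if $U\ge C\bar k\log n$, then*

$$\mathrm{Err}(\Phi)\ge\frac cn\min\Big\{\frac{K^2}{\log^2(e\bar k)},\,d,\,n\Big\}.\tag{4.2}$$

*For $\Phi(x)=x^a$ with $0\le a\le1$, (4.2) holds for every $\Gamma$, without the logarithm or the extra condition on $U$.*

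Substituting $x^a$ in (3.1) shows how to choose $p$.

**Corollary 1.** *For $\Phi(x)=x^a$, the worst-case test error is, within a factor $C\log n$,*

$$\frac1n\min\Big\{\big(B^{2-2/p}d\big)^{a/(2-a)},\,d,\,n\Big\}.$$

So $p=1$, the choice made in ADAPLUS, gives the best rate. With batch size one and $a=1/2$, a small constant error requires $\widetilde\Theta(d^{1/3})$ examples for $p=1$ and $\widetilde\Theta(d^{1/2})$ for $p=2$.

We next let training continue forever.

**Theorem 2.** *Let $B=1$, and let the constant learning rate $\alpha$ satisfy (3.2) with $\sqrt d$ in place of $\bar k$. For admissible $\Phi$, put*

$$a=\limsup_{x\downarrow0}\frac{\log\Phi(x)}{\log x}\in[0,1].$$

1. *On every sample in the unit ball with margin at least $\gamma$, $\ \liminf_t\log t/\log(1/L(\theta_t))=1-a$.*
2. *$\limsup_{U\to\infty}K^2\ge\frac14d^{a/(2-a)}$.*
3. *The direction of $\theta_t$ converges to the $\ell_2$ maximum-margin direction on every such sample if and only if $a=0$.*

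Thus any polynomial improvement on the $1/t$ loss rate of gradient descent, even along a subsequence, changes the solution. By Theorem 1 it also costs a power of $d$ in sample size at arbitrarily small target losses. For a given $a$, the pure power attains the smallest exponent.

At a fixed target loss, some speed is available at no such cost. We measure it in the $\ell_\infty$ geometry that favors ADAM (Xie et al., 2025). Let $\mathrm{Time}(\Phi)$ be the supremum of $T$ over samples with $\|z_i\|_1\le1$ and $\min_i\langle w,z_i\rangle\ge\gamma$ for some $\|w\|_\infty\le1$.

**Theorem 3.** *Let $B=1$ and $\alpha_t=\alpha$. For every admissible $\Phi$,*

$$c\,\frac{d\,\Phi(\varepsilon/d)}{\alpha\varepsilon}\le\mathrm{Time}(\Phi)\le CU\,\frac{d\,\Phi(\varepsilon/d)}{\alpha\varepsilon}.\tag{4.3}$$

*The function $\Phi_N^*$ is admissible and has $K^2=\bar k^2=N$. On $[0,1]$ it is the pointwise smallest admissible function with $\bar k^2\le N$. Consequently, for every admissible $\Phi$ there is an $N$ such that, at the same learning rate,*

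$$\mathrm{Time}(\Phi_N^*)\le CU\,\mathrm{Time}(\Phi),\qquad\mathrm{Err}(\Phi_N^*)\le CU^2\log n\,\log^2d\cdot\mathrm{Err}(\Phi).$$

**Corollary 2.** *In the setting of Theorem 3, the function $\Phi(x)\propto\tanh(\sqrt d\,x/\varepsilon)$ has $\bar k\le C$, so it allows a dimension-free learning rate. It satisfies*

$$\mathrm{Err}(\Phi)\le\frac{C\log n}n,\qquad\mathrm{Time}(\Phi)\le\frac{CU\sqrt d}{\alpha\varepsilon}.$$

*The constant function has $\mathrm{Err}\ge c/n$ and $\mathrm{Time}\ge cd/(\alpha\varepsilon)$.*

By (4.3), the speed-up over the constant function is $1/\Phi(\varepsilon/d)$, up to a factor $CU$. An offset with $\Phi(0)=1/N$ limits this quantity to $N$. For $\Phi_N^*$ it equals $\sqrt{Nd}/\Phi_N^*(\varepsilon)$.

Finally, we consider the default form of ADAPLUS, which includes the maximum.

**Theorem 4.** *Use the AMSGRAD option with $\Gamma=1$. Let $\Phi$ be admissible, with $N:=1/\Phi(0)\le\min\{d,n\}$ and $\Phi(x)\le\Phi(0)+\sqrt x$ on $[0,1]$. If (3.2) holds with $\sqrt N$ in place of $\bar k$, then*

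$$cN/n\le\mathrm{Err}(\Phi)\le CN\log n/n.$$

For ADAPLUS, $N=\sqrt{1+1/\Delta}$. A linear function with the same value at zero obeys the same bounds. With the maximum, the worst-case protection therefore comes from the offset alone, and the error can be of order $d/n$. Without the maximum, Theorem 1 gives $\widetilde O(d^{1/3}/n)$ for every $\Delta\ge0$.

## 5 FUTURE WORK

1. **Other training regimes.** Our proofs do not cover large learning rates or mini-batches with short momentum. For $\Gamma>1$ and general $\Phi$, the lower bound requires a long run.
2. **Other models.** The logistic loss, neural networks and the sharp dependence on $\gamma$ remain open.

## 6 CONCLUSION

For linear classification under (3.2), we have determined how the choices in the ADA+ framework affect generalization.

- **A formula for the test error.** The worst-case sample complexity is $\min\{K^2,d\}$ up to logarithms, in the regimes of Theorem 1.
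- **An optimal function.** The family $\Phi_N^*$ attains the full-batch trade-off between speed and test error, up to logarithms.
- **The roles of the other choices.** For powers, the $L^1$ average gives the best rate. In ADAPLUS, the maximum removes the worst-case benefit of the square root.

## REFERENCES

Anonymous. ADA+: A generic framework with more adaptive explicit adjustment for learning rate. Manuscript.

B. Baek, M. Song, C. Yun. Implicit bias of per-sample Adam on separable data: Departure from the full-batch regime. ICLR, 2026.

A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.

J. Chen, Q. Gu. Closing the generalization gap of adaptive gradient methods in training deep neural networks. arXiv, 2018.

C. Fan, C. Szepesvári. On the two faces of Adam in separable linear classification. arXiv:2609.33904, 2026.

E. Gronich, G. Vardi. Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929, 2026.

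S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.

D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

K. G. Larsen, N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

P. Savarese, D. McAllester, S. Babu, M. Maire. Domain-independent dominance of adaptive methods. CVPR, 2021.

D. Soudry, E. Hoffer, M. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.

M. Telgarsky. Margins, shrinkage, and boosting. ICML, 2013.

B. Wang et al. Does momentum change the implicit regularization on separable data? NeurIPS, 2022.

A. Wilson, R. Roelofs, M. Stern, N. Srebro, B. Recht. The marginal value of adaptive gradient methods in machine learning. NeurIPS, 2017.

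S. Xie, M. A. Mohamadi, Z. Li. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. ICLR, 2025.

C. Zhang, D. Zou, Y. Cao. The implicit bias of Adam on separable data. NeurIPS, 2024.

D. Zou, Y. Cao, Y. Li, Q. Gu. Understanding the generalization of Adam in learning neural networks with proper regularization. ICLR, 2023.

## A PROOFS OF THE MAIN RESULTS

Both appendices use the following notation:

$$L_t=L(\theta_t),\quad u_t=-\log L_t,\quad\eta_t=u_{t+1}-u_t,\quad\sigma_t=\frac{L_t}{\Phi(\Gamma L_t)},$$

$$P_t^{(j)}=\frac{m_{t,j}h_{t,j}}{L_t}\ge0,\qquad P_t=\sum_jP_t^{(j)},$$

$$\zeta=c_0/\bar k^2,\qquad\xi=\sqrt{c_0}\,\zeta(1-\beta_2),\qquad t_0=\Big\lceil\frac{\log(4/\zeta)}{1-\beta_2}\Big\rceil.$$

Then $\alpha_t\le\zeta^2(1-\beta_2)$ and $t_0\xi\le1/2$. The constant $c_0$ is chosen last, and no other constant depends on it. The lemmas of Appendix B remain valid if $\bar k$ is replaced throughout by a larger number.

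### A.1 PROOF OF THEOREM 1

**Upper bound.** We compare path length with the decrease of the log-loss, as in Telgarsky (2013) and Gunasekar et al. (2018). By Lemmas 1 and 3,

$$\|\theta_T\|\le\frac12+C\sum_{t=t_0}^{T-1}k(u_t)\eta_t\le\frac12+C\int_{-1/2}^{U+1}k(u)\,du\le CUK.\tag{A.1}$$

Also $\ell_i(\theta_T)\le n\varepsilon$, so $\langle\theta_T,z_i\rangle\ge U-\log n\ge U/2$. The normalized margin is therefore at least $c/K$. Lemma 4 gives (4.1).

**Lower bound.** We first show that $\mathrm{Err}\ge1/(4n)$ always holds. Give $(-e_1+2e_2)/\sqrt5$ probability $1/(2n)$ and $e_1$ the remaining probability. The vector $w=(e_1+2e_2)/\sqrt5$ shows that this distribution is in $\mathcal M$. With probability at least $1/2$, only $e_1$ is sampled. Then $\theta_T$ is a positive multiple of $e_1$ and misclassifies the other point.

For $0<k_0\le\bar k$, let $\pi=\pi(k_0)$ be the fraction of $[0,U]$ on which $k(u)\ge k_0$. Put $\Lambda=1$ if $\Gamma=1$, and $\Lambda=\log n$ otherwise. We claim that

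$$\pi U\ge C_2\Lambda\quad\Longrightarrow\quad\mathrm{Err}\ge\frac cn\min\{(\pi k_0)^2,d,n\}.\tag{A.2}$$

*Step 1: the distribution.* Let $c_1\in(0,1)$ be the constant obtained in Step 2, and set

$$M=\big\lfloor\min\{(c_1\pi k_0/2)^2,\ d-2,\ n\}\big\rfloor,\qquad\delta=\sqrt M/k_0\le c_1\pi/2.$$

If $M=0$, the bound $1/(4n)$ proves (A.2). Otherwise $\pi\ge1/\bar k$.

Among coordinates $3,\dots,d$, choose $M$ disjoint blocks of size $\lfloor(d-2)/M\rfloor$. Their total size $d'$ lies in $[d/4,d]$. Let $b_i$ be the unit vector with equal positive entries on block $i$, and let $\bar b=M^{-1}\sum_ib_i$. Define a common point, a rare point and $M$ probes:

$$z_{\rm c}=\tfrac13(e_1+e_2+\delta\bar b),\qquad z_{\rm r}=\tfrac13(e_1-e_2),\qquad z^{(i)}=\tfrac13(2e_1-b_i).$$

All have norm at most $1$ and margin at least $1/3$ along $e_1$. Every block entry of $z_{\rm c}$ equals $\lambda=1/(3k_0\sqrt{d'})$.

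Give each probe probability $1/(16n)$. Give $z_{\rm r}$ probability $1/4$ if $\Gamma=1$, and $1/n$ otherwise. Give the remainder to $z_{\rm c}$. With probability at least $1/5$, the following all hold:

- $z_{\rm c}$ occurs at least $n/4$ times;
- $z_{\rm r}$ occurs at least $n/8$ times if $\Gamma=1$, and exactly once otherwise;
- at most $M/2$ distinct probes occur.

Indeed, the last condition fails with probability at most $1/8$ by Markov's inequality. The event "exactly once" has probability at least $1/e$. The other conditions fail with probability $O(1/n)$.

Fix such a sample. Call a block *unseen* if its probe is absent.

*Step 2: the first coordinate falls behind.* Let $X_t=\theta_{t,1}/3$ and $t_0\le t<T$. Let $q_{\rm c},q_{\rm r},q_{\rm p}$ be the fractions of $L_t$ due to common points, rare points and probes. By Lemma 2,

$$(1-\zeta)(1+q_{\rm p})L_t/3\le m_{t,1}\le L_t.$$

Since $X_{t+1}-X_t=\alpha_tP_t^{(1)}L_t/(3m_{t,1})$, Lemma 3 gives

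$$X_{t+1}-X_t\le(1+C\zeta\bar k)\,Q_t\,\eta_t,\qquad Q_t:=\frac{P_t^{(1)}}{(1+q_{\rm p})P_t}\le1.\tag{A.3}$$

We show that $Q_t\le1-c_1$ whenever $k(u_t)\ge k_0/2$. There are three cases.

(a) If $q_{\rm p}\ge1/4$, then $Q_t\le4/5$.

(b) If $|q_{\rm c}-q_{\rm r}|\ge1/4$, Lemma 2 gives $|m_{t,2}|\ge L_t/24$. Every batch satisfies $|g_{s,2}|\le g_{s,1}$, so $r_{t,2}\le r_{t,1}$. Hence $P_t^{(2)}\ge P_t^{(1)}/576$.

(c) Otherwise $q_{\rm c},q_{\rm r}>1/4$. We first check that $r_{t,1}\ge c\Gamma L_t$. If $\Gamma=1$, this follows from $r_{t,1}\ge m_{t,1}/\kappa$. If $\Gamma>1$, each batch $I_{t-l}$ containing the single rare point has $g_{t-l,1}\ge e^{-\xi l}Bq_{\rm r}L_t/3$. Then (B.1) gives

$$v_{t,1}\ge(1-\zeta)B^{-1}(Bq_{\rm r}L_t/3)^p,$$

as required. Thus $P_t^{(1)}\le C\sigma_t$.

A coordinate $j$ of an unseen block is nonzero only on copies of $z_{\rm c}$, each of which has loss at most $4L_t$. Hence $m_{t,j}\ge\lambda L_t/8$ and $|g_{t-l,j}|\le4\lambda L_te^{\xi l}$. It follows that

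$$r_{t,j}\le8\lambda L_t\le6L_t/(k_0\sqrt d).$$

Since $k(u_t)\ge k_0/2$, Lemma 1 gives

$$\Phi(r_{t,j})\le3\,\Phi\Big(\frac{2L_t}{k_0\sqrt d}\Big)\le\frac{12\,\Phi(\Gamma L_t)}{k_0^2}.$$

There are at least $d'/2$ such coordinates. Their total contribution to $P_t$ is at least $cd'\lambda^2k_0^2\sigma_t$. As $d'\lambda^2k_0^2=1/9$, this is at least a constant multiple of $P_t^{(1)}$.

In each case $Q_t\le1-c_1$, with $c_1$ independent of $M$ and $k_0$.

If $[u_t,u_{t+1}]$ meets the set $\{k\ge k_0\}$, then $k(u_t)\ge k_0/2$ by Lemma 1. These intervals have total length at least $\pi U-1/2$. Sum (A.3), and use $\zeta\bar k\le c_0\pi$ and $\pi U\ge C_2$:

$$X_T\le U-c_1\pi U+C\zeta\bar kU+C\le U-\tfrac34c_1\pi U.\tag{A.4}$$

*Step 3: the unseen probes are misclassified.* Put $Y_i=\langle\theta_T,b_i\rangle/3$, and let $\bar Y$ be their mean. A point occurring $n'$ times has margin at least $U-\log(n/n')$. Adding the margins of $z_{\rm c}$ and $z_{\rm r}$ gives

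$$2X_T+\delta\bar Y\ge2U-C\Lambda.$$

For large $C_2$, (A.4) now gives $\delta\bar Y\ge c_1\pi U$. Thus $\bar Y\ge2U>2X_T$.

Probe $i$ has margin $2X_T-Y_i$. Sampled probes are classified correctly, so their $Y_i$ are below $\bar Y$. All coordinates of unseen blocks have identical gradient histories, so these blocks share one value of $Y_i$. That value must be at least $\bar Y$. Every unseen probe is therefore misclassified, and the test error is at least $M/(32n)$. This proves (A.2).

*Step 4: choosing $k_0$.* For a power, $k(u)$ is constant, and we take $k_0=K$ and $\pi=1$. In general,

$$K=1+\int_1^{\bar k}\pi(y)\,dy,$$

so some $k_0\in[1,\bar k]$ has $k_0\pi(k_0)\ge K/(2\log(e\bar k))$.

Suppose $U\ge C_2\bar k\log n$. If $\pi<1/\bar k$, then $\pi k_0<1$ and the bound $1/(4n)$ suffices. Otherwise (A.2) applies.

Suppose instead that $\Gamma=1$. Replace $k_0$ by $e^{-C_2}k_0$. This does not decrease $\pi$, and by Lemma 1 the new level set has length at least $C_2$. So (A.2) applies, at the cost of a constant factor. $\square$

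### A.2 PROOF OF THEOREM 2

Put $\phi(u)=-\log\Phi(e^{-u})$ and $\chi(u)=u-\phi(u)$. Both are non-decreasing and $1$-Lipschitz, and $a=\limsup_{u\to\infty}\phi(u)/u$. Lemma 3 applies for every $U$. In this proof, asymptotic notation treats the sample and all parameters as fixed.

**Part 1.** Lemma 3 gives $\eta_t\asymp\sigma_t=e^{-\chi(u_t)}$. Hence

$$t-t_0\asymp\int_{u_{t_0}}^{u_t}e^{\chi(u)}du,\qquad\text{so}\qquad\log t=\chi(u_t)+O(\log u_t).$$

The claim follows because $u_t\to\infty$ with bounded increments.

**Part 2.** Let $k_*=d^{a/(4-2a)}$ and $W=\log(k_*\sqrt d)$, so that $aW=2\log k_*$. Equation (3.1) reads

$$2\log k=\phi\big(u+\log(k\sqrt d)\big)-\phi(u).$$

Put $D(u)=\phi(u+W)-\phi(u)-aW$. If $k(u)\ge k_*$, monotonicity gives $D(u)\le2\log(k(u)/k_*)$. Otherwise the Lipschitz property gives $D(u)\le\log(k(u)/k_*)$. In both cases $D(u)\le2k(u)/k_*-1$. Averaging over $[0,U]$ yields

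$$W\big(\phi(U)/U-a\big)+O(1/U)\le2K/k_*-1.$$

Taking upper limits gives $\limsup K\ge k_*/2$.

**Part 3, sufficiency.** Let $a=0$, and let $\gamma_*$ be the maximum normalized margin of the sample. Now $\sigma_t\to0$, so $h_t\to0$. By dominated convergence, the weights $W_i$ in Lemma 2 tend to $1$. Hence $\|m_t\|\ge(\gamma_*-o(1))L_t$, and the Taylor estimate in Lemma 3 gives $\eta_t=(1+o(1))\alpha P_t$.

Fix $\lambda\in(0,1)$. Call $t$ *good* if $\Phi(2L_t)\le(1+\lambda)\Phi(\lambda L_t)$. At a good step, $\omega=L_t/\Phi(\lambda L_t)$ satisfies

$$P_t\ge\frac{\|m_t\|^2}{L_t\Phi(2L_t)}\ge\frac{\gamma_*^2-o(1)}{1+\lambda}\,\omega.$$

Inequality (B.2) with $\tau=\lambda L_t$ gives $\|h_t\|^2\le\kappa^2d\lambda^2\omega^2+\omega P_t$. Therefore

$$\alpha\|h_t\|\le\big(\gamma_*^{-1}+O(\lambda)+o(1)\big)\eta_t.$$

At any other step, $\alpha\|h_t\|\le C\sqrt d\,\eta_t$, and every $u\in[u_t,u_{t+1}]$ satisfies

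$$\phi(u+\log(1/\lambda))-\phi(u-2)\ge\log(1+\lambda).$$

The left side is nonnegative, and its integral up to $u_t$ is $O_\lambda(1+\phi(u_t))=o(u_t)$. So these steps contribute $o(u_t)$ to the path length.

Letting $\lambda\downarrow0$ gives $\limsup\|\theta_t\|/u_t\le1/\gamma_*$. All margins are at least $u_t-\log n$, so the normalized margin tends to $\gamma_*$. The maximizing unit vector is unique, and compactness gives convergence to it.

**Part 3, necessity.** Let $a>0$. Take every example equal to $(e_1+\lambda e_2)/2$, where $\lambda=1/(100\kappa)$. Then

$$h_{t,2}=\lambda R_th_{t,1},\qquad R_t=\Phi(r_{t,1})/\Phi(\lambda r_{t,1})\in[1,1/\lambda].$$

Hence $\eta_t\le\alpha h_{t,1}$ and $\theta_{t,1}\le2u_t$. For $t\ge t_0$, Lemma 2 gives $L_t/(4\kappa)\le r_{t,1}\le L_t$. So for $u\in[u_t,u_{t+1}]$,

$$R_t-1\ge\log R_t\ge\phi(u+\log(50\kappa))-\phi(u+\log(4\kappa)).$$

Summing gives

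$$\theta_{t,2}/\lambda-\theta_{t,1}=\sum_{s<t}(R_s-1)\alpha h_{s,1}\ge\phi(u_t)-O(1).$$

Thus $\limsup\theta_{t,2}/\theta_{t,1}\ge\lambda(1+a/2)$. The maximum-margin direction has ratio $\lambda$, so it is not the limit. $\square$

### A.3 PROOF OF THEOREM 3 AND COROLLARY 2

**Upper bound on time.** Step $t$ changes each margin by at most $\xi_t:=\alpha\|h_t\|_\infty$. We prove by induction that $u_t\ge-1$. As long as this holds, Lemma 2 gives $\|h_t\|_\infty\le\kappa\psi(2L_t)\le C$. So $\xi_t\le\xi$, and Lemma 2 continues to apply.

Let $t_0\le t<T$. Then $\|m_t\|_1\ge\gamma L_t/2$ and $\|r_t\|_1\le2L_t$. By (2.1),

$$\Phi(r_{t,j})\le\Phi(L_t/d)\,(1+d\,r_{t,j}/L_t).$$

Cauchy–Schwarz now gives

$$P_t\ge\frac{\|m_t\|_1^2}{L_t\sum_j\Phi(r_{t,j})}\ge\frac{\gamma^2}{12}\psi(L_t/d)\ge\frac{c\sigma_t}d.\tag{A.5}$$

Together with (B.3), this implies $\xi_t^2\le C\alpha^2\bar k^2P_t$.

Put $\omega=\beta_1e^\xi$, so that $1-\omega\ge(1-\beta_1)/2$. The formula for $W_i$ in Lemma 2 and the inequality $|e^y-1|\le|y|e^{|y|}$ give

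$$|W_i-1|\le E_t:=\beta_1^t+2\sum_{l=1}^{t-1}\omega^l\xi_{t-l}.$$

Taylor's theorem for $-\log L$ gives $\eta_t\ge\alpha P_t-E_t\xi_t-\xi_t^2/2$. Using $2\xi_s\xi_{s-l}\le\xi_s^2+\xi_{s-l}^2$, we obtain

$$\sum_{s=t_0}^t\Big(E_s\xi_s+\frac{\xi_s^2}2\Big)\le\frac{\xi+C\sum_{s\le t}\xi_s^2}{1-\beta_1}\le\frac12+\frac\alpha2\sum_{s=t_0}^tP_s.$$

The last step uses $\sum_{s<t_0}\xi_s^2\le\xi/2$ and (3.2). Since $u_{t_0}\ge-1/2$,

$$u_{t+1}\ge-1+\frac\alpha2\sum_{s=t_0}^tP_s,$$

which closes the induction. Before time $T$, (A.5) gives $P_s\ge c\psi(\varepsilon/d)$. As $t_0\le C/\alpha$ and $\psi(\varepsilon/d)\le1$, the upper bound in (4.3) follows.

**Lower bound on time.** Take every $z_i=(1/d,\dots,1/d)$. Then $0\le\eta_t\le\min\{\xi,\alpha\kappa\psi(2L_t/d)\}$. Crossing the interval $[U-1,U]$ therefore takes at least $c/(\alpha\psi(\varepsilon/d))$ steps.

**Optimality.** Since $\rho\le1/N$, the function $\Phi_N^*$ is continuous. Each of its pieces is constant or proportional to $x$, so it is admissible. For $s\in[\varepsilon,1]$ it satisfies $N\Phi_N^*(\rho s)=\Phi_N^*(s)$. This is (3.1) with $k=\sqrt N$.

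Let $\Phi$ be admissible with $\bar k^2\le N$. By Lemma 1,

$$\Phi(\rho s)\ge\Phi(s)/N\qquad(\varepsilon\le s\le1).\tag{A.6}$$

On $[\rho,1]$ we have $\Phi(x)\ge x$ and $\Phi(x)\ge\Phi(\rho)\ge1/N$, so $\Phi\ge\Phi_N^*$ there. Repeated use of (A.6) extends this to $[\rho\varepsilon,1]$, and (2.1) extends it to $[0,1]$.

Given any $\Phi$, take $N=\bar k^2$. The time comparison follows from (4.3). Lemma 1 gives $\bar k\le2UK$, so the error comparison follows from Theorem 1.

Finally, $\Phi_1^*(x)=\min\{1,\sqrt d\,x/\varepsilon\}$, and the function in Corollary 2 is within an absolute constant factor of it. By Lemma 1, that function has $\bar k\le C$. Theorem 1 and (4.3) give the corollary. $\square$

### A.4 PROOF OF THEOREM 4

**Upper bound.** Repeat the induction of Lemma 3. Along it $L_t\le2$, so Lemma 2 gives $1/N\le\Phi(\hat r_{t,j})\le4$. Consequently

$$\|h_t\|\le2NL_t,\qquad\|h_t\|^2\le NL_tP_t,\qquad P_t\ge cL_t\quad(t\ge t_0).$$

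The conclusions of Lemma 3 therefore hold with $k\equiv\sqrt N$ and with $L_t$ in place of $\sigma_t$. As in (A.1), there is $C_1\ge1$ such that

$$\|\theta_t\|\le C_1\sqrt N\,(u_t+1)\qquad(t\le T).\tag{A.7}$$

Lemma 4 gives the upper bound.

**Lower bound.** Use the blocks and probes of Section A.1 with

$$M=\lfloor c_2N\rfloor,\qquad k_0=C_1\sqrt N,\qquad\delta=\sqrt M/k_0,$$

where $c_2\le1/2$ is chosen below. If $M=0$, the bound $1/(4n)$ suffices. Otherwise move the small entries to the rare point:

$$z_{\rm c}=\tfrac23e_1,\qquad z_{\rm r}=\tfrac13(e_1+\delta\bar b).$$

Give $z_{\rm r}$ probability $1/n$. Take the event of Step 1 in which it occurs exactly once.

The common point gives $2X_t\ge u_t-\log4$. Since $\|\delta\bar b\|=1/k_0$, (A.7) implies

$$\langle\theta_t,z_{\rm r}\rangle\ge u_t/2-\log2-(u_t+1)/3\ge-2.$$

So the loss of the rare point never exceeds $e^2$. By Lemma 2, every coordinate $j$ of an unseen block has

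$$\hat r_{t,j}\le\frac{C\lambda}n\le\frac C{n\sqrt{Nd}}\le\frac C{N^2},\qquad\text{and hence}\qquad\Phi(\hat r_{t,j})\le C\Phi(N^{-2})\le\frac CN.$$

For $t\ge t_0$ we also have $\hat r_{t,1}\ge m_{t_0,1}/\kappa\ge c$, so $P_t^{(1)}\le CL_t$.

Inequality (A.3) now holds with $2-q_{\rm r}$ in place of $1+q_{\rm p}$. If $q_{\rm r}\le1/2$, then $Q_t\le2/3$. Otherwise each unseen coordinate has $m_{t,j}\ge\lambda L_t/4$, and together they contribute at least $cd'\lambda^2NL_t\ge cL_t$ to $P_t$. Thus $Q_t\le1-c_3$ for all $t_0\le t<T$, with $c_3$ independent of $M$.

Summing gives $X_T\le(1-3c_3/4)U$. The margin of the rare point gives $X_T+\delta\bar Y\ge U-\log n$, so $\delta\bar Y\ge c_3U/2$. Choose $c_2=c_3^2/16$. Then $\delta\le c_3/4$ and $\bar Y\ge2U>2X_T$. As in Step 3, all unseen probes are misclassified, so $\mathrm{Err}\ge cN/n$. $\square$

## B AUXILIARY LEMMAS

### B.1 PROOF OF LEMMA 1

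**Lemma 1.** *Let $F_u(k)=k^2\Phi(e^{-u}/(k\sqrt d))/\Phi(\Gamma e^{-u})$. Then $F_u(\lambda k)\ge\lambda F_u(k)$ for $\lambda\ge1$. Equation (3.1) has a unique solution, which lies in $[1,\Gamma\sqrt d]$. The function $\log k(u)$ is $1$-Lipschitz on $\mathbb R$.*

*Proof.* Property (2.1) gives the growth inequality, continuity of $F_u$, and $F_u(1)\le1\le F_u(\Gamma\sqrt d)$. Existence and uniqueness follow.

For fixed $k$, the function $\log F_u(k)$ is a difference of two non-increasing $1$-Lipschitz functions of $u$, so it is $1$-Lipschitz. Hence $F_{u'}(e^{|u-u'|}k(u))\ge1$, which gives $k(u')\le e^{|u-u'|}k(u)$. $\square$

### B.2 PROOF OF LEMMA 2

This is a mini-batch form of the moment-tracking estimates of Zhang et al. (2024).

**Lemma 2.** *We always have $|m_{t,j}|\le\kappa r_{t,j}$. Suppose each step before $t$ changes each margin $\langle\theta,z_i\rangle$ by at most $\xi$. Then*

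$$m_t=\frac1n\sum_iW_i\,\ell_i(\theta_t)z_i,\qquad r_{t,j}\le\frac{2\Gamma}n\sum_i\ell_i(\theta_t)|z_{i,j}|,$$

*where $0\le W_i\le1+\zeta$. If $t\ge t_0$, then also $W_i\ge1-\zeta$.*

*Proof.* The first claim follows from $(1-\beta_1)\beta_1^l\le\kappa(1-\beta_2)\beta_2^l$ and Jensen's inequality.

Let $J_i=\{0\le l<t:i\in I_{t-l}\}$. For $\beta\in\{\beta_1,\beta_2\}$ and $\omega=\beta e^{\pm p\xi}$, put $S_i=(1-\beta)B\sum_{l\in J_i}\omega^l$. We claim that

$$S_i\le1+\zeta,\qquad\text{and}\qquad S_i\ge1-\zeta\ \text{ if }t\ge t_0.\tag{B.1}$$

Extend the schedule by fictitious epochs before time $1$. Counting from $j=0$, the $j$-th most recent use of example $i$ has lag in $[jB-(B-1),\ jB+2(B-1)]$. The $j$-th fictitious use has lag at least $t+jB$. Hence

$$\frac{\omega^{2(B-1)}-\omega^t}{1-\omega^B}\le\sum_{l\in J_i}\omega^l\le\frac{\omega^{-(B-1)}}{1-\omega^B}.$$

By (3.2) and the choice of $\xi$, each of

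$$\omega^{B-1},\qquad\frac{B(1-\omega)}{1-\omega^B},\qquad\frac{1-\beta}{1-\omega}$$

equals $1+O(\sqrt{c_0}\,\zeta)$. For the lower bound it suffices to treat the minus sign, and then $\omega^t\le\zeta/4$ for $t\ge t_0$. This proves (B.1).

The formula for $m_t$ holds with

$$W_i=(1-\beta_1)B\sum_{l\in J_i}\beta_1^l\,\frac{\ell_i(\theta_{t-l})}{\ell_i(\theta_t)}.$$

The loss ratios lie in $[e^{-\xi l},e^{\xi l}]$, so (B.1) bounds $W_i$.

Finally, put $A_j=\frac1n\sum_i\ell_i(\theta_t)|z_{i,j}|$. Then

$$|g_{t-l,j}|^p\le e^{p\xi l}(BA_j)^{p-1}\,\frac Bn\sum_{i\in I_{t-l}}\ell_i(\theta_t)|z_{i,j}|.$$

Summing with (B.1) gives $v_{t,j}\le(1+\zeta)B^{p-1}A_j^p$. $\square$

### B.3 PROOF OF LEMMA 3

We first record two inequalities that need no assumption on the data. Fix $\tau>0$. If $r_{t,j}\le\tau$, then $|h_{t,j}|\le\kappa\psi(\tau)$. Otherwise $h_{t,j}^2\le L_tP_t^{(j)}/\Phi(\tau)$. Thus

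$$\|h_t\|^2\le\kappa^2d\,\psi(\tau)^2+L_tP_t/\Phi(\tau).\tag{B.2}$$

Take $k=k(u_t)$ and $\tau=L_t/(k\sqrt d)$. By (3.1), $\sqrt d\,\psi(\tau)=k\sigma_t$ and $L_t/\Phi(\tau)=k^2\sigma_t$. Hence

$$\|h_t\|^2\le k^2(\kappa^2\sigma_t^2+\sigma_tP_t),\qquad\|h_t\|_\infty^2\le k^2(\kappa^2\sigma_t^2/d+\sigma_tP_t).\tag{B.3}$$

**Lemma 3.** *Consider a sample in the unit ball with margin at least $\gamma$. Then $t_0<T<\infty$, every step has length at most $\xi$, and $\|\theta_t\|\le1/2$ for $t\le t_0$. For $t_0\le t<T$,*

$$c\sigma_t\le P_t\le2\|h_t\|\le Ck(u_t)^2\sigma_t,\qquad\|h_t\|\le Ck(u_t)P_t,$$

$$|\eta_t-\alpha_tP_t|\le C\zeta\bar k\,\alpha_tP_t\le\tfrac12\alpha_tP_t.$$

*Proof.* We induct on $t<T$. Assume that all earlier steps have length at most $\xi$, and that those from $t_0$ onward increase $u$. The function $-\log L$ is $1$-Lipschitz and $t_0\xi\le1/2$, so $u_t\in[-1/2,U]$. Hence $k(u_t)\le2\bar k$ and $\sigma_t\le2$.

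Lemma 2 gives $\|m_t\|\le2L_t$, so $P_t\le2\|h_t\|$. Then (B.3) gives $\|h_t\|\le Ck(u_t)^2\sigma_t$. Therefore

$$\alpha_t\|h_t\|\le Cc_0\zeta(1-\beta_2)\le\xi.$$

Now let $t\ge t_0$. Lemma 2 and the margin assumption give $\|m_t\|\ge\gamma L_t/2$ and $\Phi(r_{t,j})\le2\Phi(\Gamma L_t)$. Thus $P_t\ge\gamma^2\sigma_t/8$, and (B.3) gives $\|h_t\|\le Ck(u_t)P_t$.

Along a step, the second derivative of $-\log L$ is minus a weighted variance of the margin changes. Also $\|m_t+\nabla L(\theta_t)\|\le\zeta L_t$ by Lemma 2. Taylor's theorem therefore gives

$$|\eta_t-\alpha_tP_t|\le\zeta\alpha_t\|h_t\|+\tfrac12\alpha_t^2\|h_t\|^2\le C\zeta\bar k\,\alpha_tP_t.$$

For small $c_0$ this implies $\eta_t\ge\alpha_tP_t/2>0$, which closes the induction.

Before time $T$, the quantity $\sigma_t$ is at least $\varepsilon/\Phi(\Gamma\varepsilon)>0$. Since $\sum_t\alpha_t=\infty$, it follows that $T$ is finite. $\square$

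### B.4 KNOWN GENERALIZATION BOUNDS

**Lemma 4** (Larsen & Schalburg, 2025; Blumer et al., 1989). *Fix a distribution on the unit ball of $\mathbb R^d$, a number $\mu\in(0,1]$, and $n\ge2$. With probability at least $1-1/n$, every unit vector $\theta$ with $\langle\theta,z_i\rangle>\mu$ on all $n$ examples has test error at most*

$$C\min\{\mu^{-2},d\}\,\frac{\log n}n,$$

*where $C$ is an absolute constant.*

The term $\mu^{-2}$ is the hard-margin case of the first reference, and the term $d$ is the VC bound of the second.
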